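# Counting Equal Spikes from Fewer Eigenvalues than Spikes, in the High-Dimensional Gaussian Case

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual estimators of the number of spikes read the sample eigenvalues beyond the last spike. We determine what is possible when the list stops earlier. The data are real Gaussian, the dimension is proportional to the sample size $n$, and there are $q$ equal spikes whose strength lies in a compact range above the detection threshold. We assume $1\le q\le Q$, where $Q\to\infty$ and $Q=o(n)$. Only the $k$ largest sample eigenvalues are observed, and $k/Q\to\kappa\in[0,1]$. We obtain the limit of the minimax misestimation probability in closed form. Uniformly consistent estimation is possible if and only if $\kappa=1$, even when the trace is also observed. Every $\kappa>0$ still determines $q$ up to an error that is bounded in probability. The lower bound rests on a comparison, in total variation, of the leading eigenvalues of GOE matrices of different sizes.

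## 1. Introduction

Johnstone's spiked population model [Joh01] describes signals observed in white noise. It is a standard model in array processing, chemometrics and factor analysis. We study the case where all signals have the same strength. The observations $\mathsf x_1,\dots,\mathsf x_n\in\mathbb R^p$ are independent, with

$$\mathsf x_i\sim\mathcal N(0,\Sigma),\qquad \Sigma=\sigma^2(\mathsf I_p+\alpha\Pi),\tag{1}$$

where $\Pi$ is an unknown orthogonal projection of rank $q$. Throughout, $c_n=p/n\to c\in(0,\infty)$ and $\alpha>\sqrt c$.

Many estimators of $q$ are available in this regime. Kritchman & Nadler [KN09] test the eigenvalues one at a time. Passemier & Yao [PY14] use differences of consecutive eigenvalues, and prove consistency when some spikes are equal. Multiplicities are estimated from complete clusters of eigenvalues in [PKD14], and a diverging number of spikes is treated in [HZGZ20]. For $q=o(n)$, the exact separation theorem of Bai & Silverstein [BS99] shows that thresholding is consistent. All these methods need to see where the spike eigenvalues end.

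The lower bounds that we know of concern weak spikes. Onatski, Moreira & Hallin [OMH13] found the power envelope below the threshold, and Dobriban [Dob17] optimized over linear spectral statistics there. Gaudreau Lamarre [GL25] asks how many eigenvalues are needed to detect critical spikes, and recovers them from the edge scaling limit.

The aim of this work is to find how far the requirement of seeing past the last spike can be relaxed when the spikes are equal and above the threshold. Their sample eigenvalues repel each other, so the visible part of the cluster carries information on the size of the hidden part. We compute this information exactly, with a lower bound valid for every estimator. To our knowledge, neither the lower bound nor the matching upper bound was known.

Several tools come from earlier work. The factors linking two groups of eigenvalues go back to James [Jam69]. Changes of variables between log-gases with the same number of points are due to Johansson [Joh98], Shcherbina [Shc14] and Bekerman, Figalli & Guionnet [BFG15]. Counting hidden points with a linear statistic of small variance is the idea behind the number rigidity of Ghosh & Peres [GP17]. The main new step is the comparison of gases with different numbers of points.

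Section 2 states the results. Section 3 describes the estimator and gives numerical values. Section 4 relates the results to existing methods, and Section 5 concludes. All proofs are in the appendix.

## 2. Main results

Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\mathsf S_n=n^{-1}\sum_i\mathsf x_i\mathsf x_i^*$. Put

$$\phi(\alpha)=(1+\alpha)\Big(1+\frac{c_n}{\alpha}\Big),\qquad v(\alpha)=(1+\alpha)\sqrt{1-\frac{c_n}{\alpha^2}},\qquad b=(1+\sqrt c)^2 .$$

### 2.1. Previous work: estimation with the last spike in view

The first $q$ eigenvalues gather near $\sigma^2\phi(\alpha)$, and the others stay asymptotically below $\sigma^2b$. The estimator of [PY14] is

$$\min\{j\in\{1,\dots,s\}:\lambda_{j+1}-\lambda_{j+2}<d_n\}.$$

It reads at most $s+2$ eigenvalues. For fixed $q$, it is consistent when $n^{-2/3}\ll d_n\ll n^{-1/2}$ and the preliminary bound satisfies $s>q$. We now drop this last condition.

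### 2.2. Estimation with the last spike out of view

Fix $\sqrt c<\alpha_-<\alpha_+$ and $0<\sigma_-<\sigma_+$. We consider three sets of values of $(\alpha,\sigma^2)$, indexed by the number $d$ of unknown nuisance parameters:

$$\Theta_0=\{(\alpha_-,\sigma_-^2)\},\quad \Theta_1=[\alpha_-,\alpha_+]\times\{\sigma_-^2\},\quad \Theta_2=[\alpha_-,\alpha_+]\times[\sigma_-^2,\sigma_+^2].$$

For an integer $j\ge0$, define

$$\mathcal R_{n,d}(j)=\inf_{\hat q}\ \sup_{1\le q\le Q,\ (\alpha,\sigma^2)\in\Theta_d}\mathbb P(|\hat q-q|>j),$$

where $\hat q$ runs over all measurable functions of $\lambda_1,\dots,\lambda_k$. The case $j=0$ is the minimax misestimation probability. Define $\mathcal R^{\rm tr}_{n,d}(j)$ in the same way, with $\hat q$ also allowed to depend on $\operatorname{tr}\mathsf S_n$.

Let $\mu$ be the semicircle law on $[-2,2]$, and define $\gamma(t)\in[-2,2]$ by $\mu([\gamma(t),2])=t$. With $w=(2-\gamma(\kappa))/(6+\gamma(\kappa))$, set

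$$I_0(\kappa)=\log\frac{1+w}{1-w}=\log\frac4{2+\gamma(\kappa)},\qquad I_1=I_0-2w,\qquad I_2=I_0-\frac{6w}{3-w^2}.\tag{2}$$

Each $I_d$ increases continuously from $I_d(0)=0$ to $I_d(1)=\infty$. We write $\Phi$ for the standard normal distribution function.

**Theorem 1.** *Assume model (1) with $p/n\to c\in(0,\infty)$. Suppose that $Q\to\infty$, $Q/n\to0$ and $k/Q\to\kappa\in[0,1]$. Fix $j\ge0$ and $d\in\{0,1,2\}$.*

*(i) We have*
$$\mathcal R_{n,d}(j)\longrightarrow2\Phi\Big(-\big(j+\tfrac12\big)\sqrt{I_d(\kappa)}\Big).$$

*(ii) If $\kappa>0$, the same formula holds for $\mathcal R^{\rm tr}_{n,d}(j)$, with $I_d$ replaced by $I_d+\alpha_-^2/(2c)$ when $d\le1$, and by $I_1$ when $d=2$.*

*In all cases, the minimax misestimation probability tends to zero if and only if $\kappa=1$.*

Thus $o(Q)$ spike eigenvalues can be hidden without preventing an exact count, and a positive fraction cannot.

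### 2.3. Two comparisons in total variation

Write $X_n\approx Y_n$ if the total variation distance between the laws of $X_n$ and $Y_n$ tends to zero. Let $\xi^{(q)}_1>\dots>\xi^{(q)}_q$ be the eigenvalues of a $q\times q$ GOE matrix with off-diagonal variance one. Put $x_i=\xi_i^{(q)}/\sqrt q$, $\varepsilon=\sqrt{q/n}$ and $\vartheta=(q,\alpha,\sigma^2)$.

**Proposition 1.** *There is a function $R(x,\varepsilon,\alpha,c_n)$, analytic for $|x|<8$, small $\varepsilon$ and $(\alpha,c_n)$ near $[\alpha_-,\alpha_+]\times\{c\}$, with the following property. Put*

$$\Lambda_\vartheta(x)=\sigma^2\{\phi(\alpha)+\varepsilon v(\alpha)x+\varepsilon^2R(x,\varepsilon,\alpha,c_n)\}.$$

*If $q\to\infty$, $q/n\to0$ and $(\alpha,\sigma^2)\in\Theta_2$, then*

$$(\lambda_1,\dots,\lambda_q,\operatorname{tr}\mathsf S_n)\approx\big(\Lambda_\vartheta(x_1),\dots,\Lambda_\vartheta(x_q),\ \sigma^2(p+q\alpha+\sqrt{2c}\,G)\big),$$

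*where $G$ is standard normal and independent of $(x_i)$.*

The problem is thereby reduced to finding the size of a GOE matrix from its leading eigenvalues. Define

$$\psi_*(x)=2\int_0^1\frac{ds}{1+sx+s^2}\quad(x>-2),\qquad\text{so that}\quad\psi_*(2\cos\theta)=\frac{\theta}{\sin\theta}.$$

**Theorem 2.** *Let $q\to\infty$ and $k/q\to\kappa\in(0,1)$, and fix an integer $h\ge1$. Then*

$$\big(\xi_i^{(q+h)}/\sqrt q\big)_{i\le k}\approx\big(x_i+h\psi_*(x_i)/q\big)_{i\le k}.\tag{3}$$

*The total variation distance between the laws of $(\xi_i^{(q)})_{i\le k}$ and $(\xi_i^{(q+h)})_{i\le k}$ tends to $2\Phi\big(h\sqrt{I_0(\kappa)}/2\big)-1$.*

## 3. Construction of the estimator and numerical values

Let $0<\kappa<1$. The estimator has three steps.

*Step 1: look for the end of the cluster.* Fix $\tau$ with $\lim b/\phi(\alpha_-)<\tau<1$. If $\lambda_k<\tau\lambda_1$, return the number of $i\le k$ with $\lambda_i\ge\tau\lambda_1$.

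*Step 2: fit the quantiles.* Fix functions $e_l\in C_c^\infty(\frac14,\frac34)$, $l\ge1$, with dense span in $L^2(\frac14,\frac34)$. Scale them so that their derivatives of each order are bounded uniformly in $l$. For $u\in\mathbb R^k$, put

$$\|u\|_*=\sum_l2^{-l}\Big|\frac1k\sum_{i\le k}e_l(i/k)u_i\Big|.$$

Let $\tilde\vartheta=(\tilde q,\tilde\alpha,\tilde\sigma^2)$ minimize $\|(\lambda_i-\Lambda_\vartheta(\gamma(i/q)))_{i\le k}\|_*$ over $k\le q\le Q$ and $(\alpha,\sigma^2)\in\Theta_d$.

*Step 3: correct by a linear statistic.* Choose $f\in C_c^\infty(\gamma(\kappa),3)$ such that

$$\int f'\psi_*\,d\mu=1,\qquad\int f'(x)x^l\,d\mu(x)=0\quad(0\le l<d).\tag{4}$$

Return the integer nearest to

$$\check q=\tilde q+\sum_{i\le k}f\big(\Lambda_{\tilde\vartheta}^{-1}(\lambda_i)\big)-\tilde q\int f\,d\mu-\mathfrak m(f).\tag{5}$$

Here $\mathfrak m(f)=\frac14(f(2)+f(-2))-\frac1{2\pi}\int_0^\pi f(2\cos\theta)\,d\theta$, and terms with $\lambda_i\notin\Lambda_{\tilde\vartheta}([-3,3])$ count as zero.

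For $q\ge k$, the error $\check q-q$ is asymptotically centered normal. Lemma 2 provides functions $f$ for which its variance is arbitrarily close to $1/I_d(\kappa)$. Table 1 gives the corresponding standard deviations, which do not grow with $q$.

*Table 1. Values of $I_d(\kappa)^{-1/2}$, computed from (2).*

| $\kappa$ | $\gamma(\kappa)$ | $\alpha,\sigma^2$ known | $\alpha$ unknown | both unknown |
|---|---|---|---|---|
| 0.196 | 1 | 1.86 | 22.5 | 304 |
| 0.5 | 0 | 1.20 | 6.15 | 34.5 |
| 0.804 | −1 | 0.85 | 2.32 | 6.64 |

As $\kappa\to0$, the last three columns are of order $\kappa^{-1/3}$, $\kappa^{-1}$ and $\kappa^{-5/3}$. As $\kappa\to1$, the limiting misestimation probability is $(1-\kappa)^{1/12+o(1)}$.

## 4. Comparison with existing methods

With a preliminary bound $s$, the estimators of [PY14] and [KN09] use $s+O(1)$ leading eigenvalues. Their estimates of $\sigma^2$ use only the trace in addition. Theorem 1 therefore applies to any modification of these methods that keeps the same input. No such modification is uniformly consistent over $q\le Q$ unless $s\ge(1-o(1))Q$. Conversely, for equal spikes this condition suffices, although the gap that follows the cluster may never be seen.

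Part (ii) also shows what the trace contributes. When $\alpha$ and $\sigma^2$ are both unknown, observing the trace gives the same limiting risk as being told $\sigma^2$ instead.

## 5. Concluding remarks

We have found the exact cost of stopping the list of eigenvalues inside a cluster of equal spikes. The lower bounds hold in every model that contains (1), including models with several spike strengths. The upper bounds use both Gaussianity and the equality of the spikes.

The orders $\kappa^{-1/3}$, $\kappa^{-1}$ and $\kappa^{-5/3}$ are obtained by letting $n\to\infty$ first. We have not proved them for arbitrary sequences with $k/Q\to0$. The case where $Q$ is proportional to $n$ is also not covered.

## Appendix A. Proofs

We argue along arbitrary sequences of parameters, which gives uniformity. Passing to subsequences, we may assume that $\alpha$ converges. The constants $C,c'>0$ may change from line to line, and "w.h.p." means with probability tending to one. Maps defined on an interval that contains all relevant points w.h.p. are extended arbitrarily.

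### A.1. Notation and results from the literature

The *gas with weight $W$* is the law on $\{x_1>\dots>x_N\}$ with density proportional to $\prod_{i<j}(x_i-x_j)\prod_iW(x_i)$. The law $\mathbb G_q$ of $(\xi_i^{(q)}/\sqrt q)$ is the $q$-point gas with weight $e^{-qx^2/4}$. Put

$$M=\sum_{i\le q}\delta_{x_i}-q\mu,\qquad\|M\|=\int|M((-\infty,s])|\,ds,\qquad f[x,y]=\frac{f(x)-f(y)}{x-y}.$$

For $g=a_0+\sum_{m\ge1}(a_m\cos m\theta+b_m\sin m\theta)$, let $\mathcal E(g)=\frac12\sum m(a_m^2+b_m^2)$. This is $1/(2\pi)$ times the Dirichlet integral of the harmonic extension of $g$, so it is conformally invariant. For a test function $f$ and a displacement $\psi$, put

$$\mathcal V(f)=\mathcal E(f(2\cos\theta)),\qquad g_\psi(\theta)=\psi(2\cos\theta)\sin\theta,\qquad\mathcal J(\psi)=\mathcal E(g_\psi).$$

With $x=2\cos\theta$, the operator

$$\Xi\psi(x)=\tfrac12x\psi(x)-\int\psi[x,y]\,d\mu(y)$$

maps $\sin m\theta/\sin\theta$ to $\cos m\theta$. Modulo constants, its inverse is $f\mapsto\frac2\pi\int_0^\pi f[\,\cdot\,,2\cos\theta]\,d\theta$. A change of variables gives

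$$\int f'\psi\,d\mu=-\frac1{2\pi}\int_{-\pi}^{\pi}g_\psi(\theta)\,df(2\cos\theta),\qquad\mathcal V(\Xi\psi)=\int(\Xi\psi)'\psi\,d\mu=\mathcal J(\psi).\tag{6}$$

**Proposition 2.** *The following hold under $\mathbb G_q$.*

*(a) [EYY12] For each $\eta>0$, w.h.p. and for all $i$,*
$$|x_i-\gamma(i/q)|\le q^{\eta-2/3}\min(i,q+1-i)^{-1/3}.\tag{7}$$

*(b) [LR10] For $0<u\le1$, $\ C^{-1}e^{-Cqu^{3/2}}\le\mathbb P(x_q\le-2-u)\le Ce^{-qu^{3/2}/C}$.*

*(c) [Joh98] If $f$ is smooth and bounded with all its derivatives, then $M(f)\Rightarrow\mathcal N(\mathfrak m(f),\mathcal V(f))$.*

We take $\eta=1/500$. The bounds (7) imply $\sum_i|x_i-\gamma(i/q)|\le Cq^\eta$ and $\|M\|\le Cq^\eta$.

**Proposition 3** ([Led01]). *If a density $e^{-H}$ on a convex set satisfies $\operatorname{Hess}H\ge\rho>0$, then $\mathbb Ee^{F-\mathbb EF}\le\exp(\|F\|_{\rm Lip}^2/2\rho)$.*

In particular, $M(f)-\mathbb EM(f)$ is sub-Gaussian with variance proxy $2\|f'\|_\infty^2$. By Proposition 2(c), $\mathbb EM(f)$ is then bounded for each $f$. The Banach–Steinhaus theorem shows that $M(f)$ is sub-Gaussian uniformly in $q$, and uniformly over any family of functions that is bounded in every $C^N$ norm.

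**Proposition 4** ([Pre74]). *Suppose that $\widetilde W(s')W(s)\ge\widetilde W(s)W(s')$ for all $s<s'$. Then the $N$-point gas with weight $\widetilde W$ stochastically dominates the one with weight $W$, in the coordinatewise order.*

This is the Holley–Preston inequality. It applies because each factor $(x_i-x_j)_+$ is log-supermodular.

For $\sigma^2=1$, let $F_n$ be the Marchenko–Pastur law associated with $c_n$ and $\Sigma$. It satisfies

$$c_n\int\frac{dF_n(t)}{z-t}=\frac1{\zeta(z)}-\frac{1-c_n}z,\qquad z=\zeta\Big(1+\frac{c_n-\varepsilon^2}{\zeta-1}+\frac{\varepsilon^2(1+\alpha)}{\zeta-1-\alpha}\Big).\tag{8}$$

For small $\varepsilon$, $dz/d\zeta>0$ on any given compact subset of $(1+\sqrt c,\infty)$ that avoids the limit of $1+\alpha$. Hence the support of $F_n$ lies within $o(1)$ of $[0,b]\cup\{\phi(\alpha)\}$, and exact separation applies.

**Proposition 5.** *Let $\sigma^2=1$ and $1\le q=o(n)$.*

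*(a) [BS99] Both $\lambda_1$ and $\lambda_q$ equal $\phi(\alpha)+o_{\mathbb P}(1)$, and $\lambda_{q+1}\le b+o_{\mathbb P}(1)$.*

*(b) [NY16] For $f\in C_c^\infty(\mathbb R)$, the variable $\operatorname{tr}f(\mathsf S_n)-p\int f\,dF_n$ has bounded mean.*

By the Gaussian Poincaré inequality and the Banach–Steinhaus theorem, the variable in (b) is bounded in $L^2$. The bound is uniform over bounded families of smooth functions with a common compact support.

### A.2. Proof of Proposition 1

We may take $\sigma^2=1$ and let $\Pi$ project on the first $q$ coordinates. Write $\phi=\phi(\alpha)$, $v=v(\alpha)$ and $\mathsf S_n=\Sigma^{1/2}ZZ^*\Sigma^{1/2}/n$, with $Z$ a standard Gaussian matrix.

*Step 1: the potential.* For $x$ inside a small fixed circle around $\phi$, define

$$V'(x)=\frac1{1+\alpha}-\frac1{2\pi i}\oint\frac{dz}{\zeta(z)(z-x)}=\frac1{1+\alpha}-\frac{1-c_n}x-c_n\int_{t<(b+\phi)/2}\frac{dF_n(t)}{x-t}.$$

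The two expressions agree because the part of $F_n$ inside the circle contributes zero to the contour integral. By (8) and the implicit function theorem on the circle, $V'$ is analytic in $(x,\varepsilon^2,\alpha,c_n)$. At $\varepsilon=0$ it equals $1/(1+\alpha)-1/\zeta(x)$, so that $V'(\phi)=0$ and $V''(\phi)=v^{-2}$ there.

Fix a small $\delta>0$ such that $V''\ge c'$ on $\mathcal I=[\phi-\delta,\phi+\delta]$. Let $\nu$ be the $q$-point gas with weight $e^{-nV/2}\mathbf 1_{\mathcal I}$.

*Step 2: the cluster has law close to $\nu$.* Write $\mathsf S_n=O\operatorname{diag}(\lambda)O^*$, with $O$ chosen uniformly among all possibilities. When $\alpha=0$, $O$ is Haar distributed and independent of $\lambda$. The likelihood ratio with respect to that case is proportional to $\exp(\frac{n\beta}2\operatorname{tr}\Pi\mathsf S_n)$, where $\beta=\alpha/(1+\alpha)$.

Split the first $q$ rows of $O$ as $(O_1,O_2)$, with $O_1$ square. Let $O_0$ be the orthogonal factor in the polar decomposition of $O_1$, and put $B=O_0^*O_2$. Then $BB^*=\mathsf I-O_1^*O_1$ and $B^*B=O_2^*O_2$, so

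$$\operatorname{tr}\Pi\mathsf S_n=\sum_{i\le q}\lambda_i-\sum_{i\le q<j}(\lambda_i-\lambda_j)B_{ij}^2 .$$

Under Haar measure, $O_0$ is independent of $O_2$, so $B$ has the law of $O_2$. Its density is proportional to $\det(\mathsf I-BB^*)^{-1/2}$ on $\{\|B\|<1\}$ [Eat89, Proposition 7.3].

Change variables to $\Gamma_{ij}=(\lambda_i-\lambda_j)^{1/2}B_{ij}$, and let $\mathcal F$ be generated by $\Gamma$ and $(\lambda_j)_{j>q}$. By the white Wishart eigenvalue density, the conditional density of $(\lambda_i)_{i\le q}$ given $\mathcal F$ is proportional to

$$\frac{\mathbf 1_{\|B\|<1}}{\det(\mathsf I-BB^*)^{1/2}}\prod_{i<i'\le q}(\lambda_i-\lambda_{i'})\prod_{i\le q}\Big\{\lambda_i^{\frac{n-p-1}2}e^{-\frac{n\lambda_i}{2(1+\alpha)}}\prod_{j=q+1}^p(\lambda_i-\lambda_j)^{1/2}\Big\}.\tag{9}$$

This also holds for $p>n$, with the zero eigenvalues included in the last product.

Write the expression in braces as $\exp(-\frac n2V(\lambda_i)+\varrho(\lambda_i))$. Apply Proposition 5 to $t\mapsto(x-t)^{-1}$ and $t\mapsto(x-t)^{-2}$, smoothly cut off outside a neighborhood of $[0,b]$. The Sobolev inequality on $\mathcal I$ then gives $\sup_{\mathcal I}|\varrho'|=O_{\mathbb P}(1)$.

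Next, let $e$ be a unit vector in the span of the first $q$ sample eigenvectors. Then

$$\lambda_q\le e^*\mathsf S_ne\le\|ZZ^*/n\|\,(1+\alpha|\Pi e|^2).$$

Since $\|ZZ^*/n\|\to b$ and $\phi-b\ge c'$, we get $O_1^*O_1\ge c'$ w.h.p. Thus $\|B\|\le1-c'$, with $c'$ independent of $\delta$.

Let $B_0$ be obtained from $\Gamma$ by setting $\lambda_1=\dots=\lambda_q=\phi$. Put $D_1=\operatorname{diag}(\lambda_i-\phi)_{i\le q}$ and $D_2=\operatorname{diag}((\phi-\lambda_j)^{-1})_{j>q}$. Then $B=\sum_l\binom{-1/2}lD_1^lB_0D_2^l$, so $\|B-B_0\|\le C\delta\|B_0\|$ on $\mathcal I^q$. For small $\delta$, it follows that w.h.p. $\|B\|\le1-c'$ on the whole of $\mathcal I^q$.

Only the $i$th row of $B$ depends on $\lambda_i$, and its derivative has bounded norm. Hence $|\partial_i\log\det(\mathsf I-BB^*)|\le C$. On $\mathcal I^q$, (9) is therefore proportional to $e^Hd\nu$, with $\|H\|^2_{\rm Lip}=O_{\mathbb P}(q)$. Proposition 3 applies to $\nu$ with $\rho=c'n$. As $q/n\to0$, the distance from $e^{H-\nu(H)}$ to $1$ in $L^2(\nu)$ tends to zero in probability. The cluster lies in $\mathcal I^q$ w.h.p. So its conditional law given $\mathcal F$ is within $o_{\mathbb P}(1)$ of $\nu$ in total variation.

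*Step 3: confinement.* Put $\lambda_i=\phi+\varepsilon vy_i$. Under $\nu$, the $y_i$ have weight $e^{-qU/2}$ on an interval, where

$$U(y)=\varepsilon^{-2}\{V(\phi+\varepsilon vy)-V(\phi)\}.$$

This function is analytic in $(y,\varepsilon,\alpha,c_n)$, equals $y^2/2$ at $\varepsilon=0$, and satisfies $U''\ge c'$ on the interval.

The $y_i$ are the eigenvalues of a symmetric matrix $Y$ with density proportional to $e^{-q\operatorname{tr}U(Y)/2}$ on a convex set. The Hessian of the exponent is at least $c'q$, and the mode is $y_0\mathsf I$ with $y_0=O(\varepsilon)$. Integration by parts gives $\mathbb E\|Y-y_0\mathsf I\|_F^2\le Cq$. By invariance, $\mathbb EY$ is then a bounded multiple of $\mathsf I$. Apply Proposition 3 to $e^*Ye$, for $e$ in a $\frac14$-net of the unit sphere. This gives $\|Y\|\le K$ w.h.p., for a constant $K\ge2$.

*Step 4: change of variables.* Let $\mathcal B$ be the Banach space of bounded holomorphic functions on $\{|x|<4K\}$ that are real on the real line. Consider the equation

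$$\tfrac12U(x+\psi(x))-\tfrac14x^2-\int\log(1+\psi[x,y])\,d\mu(y)=0\quad\text{in }\mathcal B/\mathbb R .$$

It holds at $(\psi,\varepsilon)=(0,0)$. The derivative in $\psi$ there is $\Xi:\mathcal B\to\mathcal B/\mathbb R$, and the inverse given in A.1 is bounded. The analytic implicit function theorem gives a solution $\psi=O(\varepsilon)$, analytic in all parameters. Put $T=\mathrm{id}+\psi$ and $R=v\psi/\varepsilon$.

Let $x_i=T^{-1}(y_i)$ and $\Omega(x,y)=\log T[x,y]$. The set $\{\max|x_i|\le2K\}$ holds w.h.p. under both the law of $(x_i)$ and $\mathbb G_q$. By the equation for $\psi$, the ratio of the two densities on this set is proportional to

$$\exp\Big\{\tfrac12\iint\Omega\,dM\,dM+\tfrac12\int\Omega(x,x)\,dM(x)\Big\}.$$

We have $\Omega=O(\varepsilon)$ for $|x|,|y|\le3K$. By Cauchy's formula, the exponent is bounded in absolute value by $C\varepsilon(1+\oint_{|z|=3K}|M(f_z)|^2|dz|)$. Here $f_z$ is $(z-x)^{-1}$, smoothly cut off outside $[-2K,2K]$. The $M(f_z)$ are uniformly sub-Gaussian. By Jensen's inequality, the exponential tends to one in $L^1(\mathbb G_q)$ on this set. Hence $\nu$ is within $o(1)$ of the law of $(\Lambda_\vartheta(x_i))$ under $\mathbb G_q$.

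*Step 5: the trace.* By Step 2, the cluster is asymptotically independent of $X=\sum_{j>q}\lambda_j$, in total variation. As $\Lambda_\vartheta'=O(\varepsilon)$, the sum of the cluster is $t_n+o_{\mathbb P}(1)$ for a constant $t_n=O(q)$.

Let $\omega=\|Z\|_F^2/(np)=1+O_{\mathbb P}(1/n)$. Then $\operatorname{tr}\mathsf S_n=p\omega+q\alpha+O_{\mathbb P}(\varepsilon)$, so $X/\omega=p+q\alpha-t_n+o_{\mathbb P}(1)$. The variable $X/\omega$ depends only on $Z/\|Z\|_F$, so it is independent of $\omega$. The local limit theorem for the chi-square law gives $X\approx p+q\alpha-t_n+\sqrt{2c}\,G$. Adding the sum of the cluster finishes the proof. ∎

### A.3. Two lemmas

**Lemma 1.** *Let $\psi_q$ be supported in $[-4,4]$. Let $L$ be the density of $(x_i+\psi_q(x_i)/q)_{i\le q}$ with respect to $\mathbb G_q$, where $x\sim\mathbb G_q$.*

*(a) If $\|\psi_q\|_{C^3}\le q^{1/10}$, then $\log L=M(\Xi\psi_q)+C_q+o(1)$ uniformly on $\{\|M\|\le q^{1/10}\}$, for some constants $C_q$.*

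*(b) Suppose that $\psi_q\to\psi$ in $C^3$, with $\psi$ smooth. Then $L$ is uniformly integrable, and*
$$\log L=Y-\tfrac12\mathcal J(\psi)+o_{\mathbb P}(1),\qquad Y=M(\Xi\psi)-\mathfrak m(\Xi\psi)\Rightarrow\mathcal N(0,\mathcal J(\psi)).$$

*(c) Let $k/q\to\kappa\in(0,1)$. Suppose only that $\psi_q\to\psi$ in $C^3$ near $[\gamma(\kappa),2]$, with $\psi$ smooth there. Then $(x_i+\psi_q(x_i)/q)_{i\le k}\approx(x_i+\psi(x_i)/q)_{i\le k}$.*

*Proof.* (a) Write $\psi=\psi_q$ and $x_i'=x_i+\psi(x_i)/q$. The change of variables formula gives

$$\log L(x')=\sum_i\Big\{\frac{x_i\psi(x_i)}2+\frac{\psi(x_i)^2}{4q}-\frac12\log\Big(1+\frac{\psi'(x_i)}q\Big)\Big\}-\frac12\sum_{i,j}\log\Big(1+\frac{\psi[x_i,x_j]}q\Big).$$

If $\|M\|\le q^{1/10}$ at $x'$, then $\|M\|\le2q^{1/10}$ at $x$. Expand the logarithms to second order and substitute $\sum\delta_{x_i}=q\mu+M$. Use the bounds

$$|M(f)|\le\|M\|\,\|f'\|_\infty,\qquad\Big|\iint F\,dM\,dM\Big|\le\|M\|^2\|\partial_1\partial_2F\|_\infty .$$

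The result is $\sum_i\Xi\psi(x_i)$, plus a constant, plus $O(q^{-7/10})$. The same bounds give

$$\sum_i\Xi\psi(x_i')-\sum_i\Xi\psi(x_i)=\int(\Xi\psi)'\psi\,d\mu+O(q^{-7/10}).\tag{10}$$

This proves (a).

(b) We have $\Xi\psi_q\to\Xi\psi$ in $C^1$. By (a) and Proposition 3, $\log L=Y+C_q'+o_{\mathbb P}(1)$ under both laws. Write $\mathcal J=\mathcal J(\psi)$. By (6) and (10), $Y$ tends to $\mathcal N(0,\mathcal J)$ under $\mathbb G_q$, and to $\mathcal N(\mathcal J,\mathcal J)$ under the displaced law. Computing the displaced probability of $\{|Y|\le1\}$ by means of $L$ shows that $C_q'\to-\mathcal J/2$. Both $L$ and its limit in law have mean one, which gives uniform integrability.

(c) Multiply $\psi_q$ and $\psi$ by a cutoff equal to one near $[\gamma(\kappa),2]$. W.h.p. this does not affect the first $k$ points. By (b), the difference of the two densities tends to zero in $L^1$. ∎

**Lemma 2.** *Let $0<\kappa<1$ and $d\in\{0,1,2\}$.*

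*(a) There is a polynomial $P$ of degree less than $d$ (zero if $d=0$) with the following property. There are functions $\psi\in C_c^\infty(-4,4)$, equal to $\psi_*-P$ near $[\gamma(\kappa),2]$, with $\mathcal J(\psi)$ arbitrarily close to $I_d(\kappa)$.*

*(b) There are functions $f\in C_c^\infty(\gamma(\kappa),3)$ satisfying (4), with $\mathcal V(f)$ arbitrarily close to $1/I_d(\kappa)$.*

*Proof.* Write $\gamma(\kappa)=2\cos\varphi$ with $0<\varphi<\pi$, and put $r=\tan(\varphi/4)$. The variable $u=\tan(\theta/2)/\tan(\varphi/2)$ is the boundary value of a conformal map from the disc to the upper half-plane. It sends the arc $|\theta|\le\varphi$ to $[-1,1]$. For $u=\cos t$,

$$g_{\psi_*}=\theta=2\arctan\frac{2r\cos t}{1-r^2}=4\sum_{m\text{ odd}}(-1)^{\frac{m-1}2}\frac{r^m}m\cos mt .$$

At fixed $u$, we have $r\partial_r\theta=\frac{1+r^2}{1-r^2}\sin\theta$. Hence the functions $(r\partial_r)^l\theta$, $1\le l\le d$, span the same space as the $g_P$ with $\deg P<d$. As $P$ varies, the restrictions of $g_{\psi_*-P}$ to the arc are therefore exactly the series

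$$\sum_{m\text{ odd}}a_m\cos mt,\qquad a_m=4(-1)^{\frac{m-1}2}N(m)\frac{r^m}m,$$

where $N$ is a polynomial of degree at most $d$ with $N(0)=1$.

Choose $N$, and the corresponding $P$, to minimize $\frac14\sum ma_m^2=4\sum_{m\text{ odd}}N(m)^2r^{2m}/m$. To compute the minimum, put

$$s_l=\sum_{m\text{ odd}}m^{l-1}r^{2m},\qquad A=\frac{r^{-2}+r^2}2=\frac1w,\qquad E=\frac{r^{-2}-r^2}2 .$$

Then

$$2s_0=\operatorname{artanh}w,\quad2s_1=\frac1E,\quad2s_2=\frac A{E^2},\quad2s_3=\frac{A^2+1}{E^3},\quad2s_4=\frac{A^3+5A}{E^4}.$$

For $d=0,1,2$, the minima are

$$4s_0,\qquad4s_0-\frac{4s_1^2}{s_2}=4s_0-\frac2A,\qquad4s_0-4\,\frac{s_1^2s_4-2s_1s_2s_3+s_2^3}{s_2s_4-s_3^2}=4s_0-\frac{6A}{3A^2-1}.$$

These are the numbers $I_d$ in (2).

The function $J(u)=u-\sqrt{u^2-1}$ maps the upper half-plane onto the lower half-disc, with $J(\cos t)=e^{-it}$. Define real functions $f_*,g_*$ by $f_*+ig_*=i\sum a_mJ^m$. Integration over the half-disc gives

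$$\mathcal E(f_*)=\mathcal E(g_*)=\tfrac14\sum ma_m^2=I_d .$$

Both boundary functions belong to $H^{1/2}(\mathbb R)$. The function $g_*$ is odd and equals $g_{\psi_*-P}$ on $[-1,1]$. The function $f_*$ is even, vanishes off $[-1,1]$, and equals $\sum a_m\sin mt$ on it.

(a) Take an odd $g_0\in C_c^\infty(\mathbb R)$ equal to $g_{\psi_*-P}$ near $[-1,1]$. Dilating, mollifying and truncating $g_*-g_0$ approximates it in $H^{1/2}$ by odd $C_c^\infty$ functions that vanish near $[-1,1]$. Add back $g_0$ and divide by $\sin\theta$. This defines $\psi$ on $[-2,2]$. Continue it by zero on the left, and by a cutoff of $\psi_*-P$ on the right.

(b) For a smooth $g=\sum a_m'\cos mt$ on $[-1,1]$,

$$-\frac1{2\pi}\int g\,df_*=\frac14\sum ma_ma_m' .$$

By the normal equations for $N$, this is $0$ for $g=g_{x^l}$ with $l<d$, and it is $I_d$ for $g=g_{\psi_*}$. In view of (6), $f_*/I_d$ satisfies (4) and has energy $1/I_d$.

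By contraction and mollification, $f_*/I_d$ is an $H^{1/2}$ limit of even functions in $C_c^\infty(-1,1)$. The constraints (4) are finitely many continuous linear conditions, so the approximants can be chosen to satisfy them exactly. A smooth even function of $\theta$ is a smooth function of $2\cos\theta$. Each approximant thus extends to an element of $C_c^\infty(\gamma(\kappa),3)$. ∎

### A.4. Proof of Theorem 2

It suffices to prove (3) for $h=1$. The general case follows by composing the maps and using Lemma 1(c).

Let $\mathbb P$ be the $(q+1)$-point gas with weight $e^{-qx^2/4}$. It is the law of $\xi^{(q+1)}/\sqrt q$. Denote its lowest point by $y$. Given $y$, the other points form the gas $\mathbb P_y$ with weight $e^{-qx^2/4}(x-y)_+$. Put

$$\delta=q^{-1/50},\qquad t=q^{2\eta-1},\qquad F(s)=\mathbb P(y\le s).$$

We show that the first $k$ points do not notice when $y$ is forced out of the spectrum by about $\delta$. At that distance, $y$ acts on the other points as a smooth displacement.

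*Step 1: rigidity under $\mathbb P_y$.* Let $y\le-2-\delta$. By Proposition 4, $\mathbb P_y$ dominates $\mathbb G_q$ and is dominated by $\mathbb P_{y'}$ for every $y'>y$. It is therefore dominated by the law of the first $q$ points under $\mathbb P(\,\cdot\mid x_{q+1}>y)$. The conditioning event has probability tending to one.

The lower bounds in (7) transfer to $\mathbb P_y$ from $\mathbb G_q$. The upper bounds transfer from Proposition 2(a), used with $q+1$ points and exponent $\eta/2$. Thus (7) holds w.h.p. under $\mathbb P_y$, uniformly in $y\le-2-\delta$.

*Step 2: the first $k$ points hardly move the others.* Let $\mathcal G$ be the set of $x=(x_1,\dots,x_k)$ that satisfy (7). Given $x$, the remaining points have weight $W_x(u)=e^{-qu^2/4}\prod_{i\le k}(x_i-u)_+$.

Let $x,x'\in\mathcal G$. For large $q$, we have $x_i\le x_i'+t$ whenever $k/2\le i\le k$. For $u<x_k$,

$$\frac d{du}\log\frac{W_{x'}(u-t)}{W_x(u)}=\frac{qt}2+\sum_{i\le k}\frac{x_i'+t-x_i}{(x_i-u)(x_i'+t-u)}.$$

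The terms with $i\ge k/2$ are nonnegative. In the others the denominator is at least $c'$, so their sum is at least $-Cq^\eta$. As $qt=q^{2\eta}$, the derivative is positive. Proposition 4, applied in both directions, gives for every $s$

$$\mathbb P(y\le s-t\mid x')\le\mathbb P(y\le s\mid x)\le\mathbb P(y\le s+t\mid x').\tag{11}$$

*Step 3: forcing out the lowest point.* By Proposition 2(b), $\log F$ increases by at most $Cq\delta^{3/2}$ on $[-2-2\delta,-2-\delta]$. This interval contains $\lfloor\delta/2t\rfloor$ non-overlapping intervals of length $2t$. On one of them, say $[s-t,s+t]$, the increase is at most $Cqt\delta^{1/2}=o(1)$. Thus $F(s\pm t)/F(s)\to1$.

By Step 1, $\mathbb P(\mathcal G\mid y\le s\pm t)\to1$. Also $\mathbb P(\mathcal G)\to1$. Averaging (11) over $x'\in\mathcal G$ therefore gives

$$\mathbb P(y\le s\mid x)=(1+o(1))F(s)\quad\text{uniformly in }x\in\mathcal G .$$

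By Bayes' formula, conditioning on $\{y\le s\}$ changes the law of the first $k$ points by $o(1)$ in total variation. By Proposition 2(b) again, under this conditioning $y\ge-2-C\delta$ w.h.p., for a large constant $C$. It remains to prove (3) under $\mathbb P_y$, uniformly for $-2-C\delta\le y\le-2-\delta$.

*Step 4: the displacement.* Write $y=-\rho-1/\rho$ with $0<\rho<1$, and put

$$\psi_y(x)=2\int_0^\rho\frac{du}{1+ux+u^2}.$$

Then $g_{\psi_y}=2\operatorname{Im}\log(1+\rho e^{i\theta})$. Consequently

$$\Xi\psi_y=2\operatorname{Re}\log(1+\rho e^{i\theta})=\log(x-y)+\log\rho .$$

By analyticity, the equality of the two outer terms holds for all $x>y$.

Multiply $\psi_y$ by a cutoff that equals one on $[-2-\delta/4,3]$ and is supported in $[-2-\delta/2,4]$. On this support $1+ux+u^2\ge c'\delta$. The product can thus be taken to have $C^3$ norm at most $C\delta^{-4}\le q^{1/10}$.

The density of $\mathbb P_y$ with respect to $\mathbb G_q$ is proportional to $\prod_i(x_i-y)_+$. By Lemma 1(a), it is proportional to the density of the displaced gas, up to a factor $1+o(1)$, on the event

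$$\{\|M\|\le q^{1/10},\ x_q\ge-2-\delta/4,\ x_1\le3\}.$$

This event holds w.h.p. under both laws, by Step 1 and (7). So the two laws are within $o(1)$ in total variation. Finally $\rho\to1$, and hence $\psi_y\to\psi_*$ in $C^3$ near $[\gamma(\kappa),2]$. Lemma 1(c) gives (3).

*Conclusion.* Apply Lemma 1(b) to $h\psi$, with $\psi$ from Lemma 2(a) and $d=0$. With (3), this bounds the upper limit of the total variation distance by $2\Phi(h\sqrt{I_0}/2)-1$.

For $f$ from Lemma 2(b), the statistic $\sum_{i\le k}f(x_i)$ equals $\sum_{i\le q}f(x_i)$ w.h.p. It is asymptotically normal with variance $\mathcal V(f)$, and the displacement in (3) shifts it by $h+o_{\mathbb P}(1)$. This gives the matching lower limit. ∎

### A.5. Proof of Theorem 1

The risks are nonincreasing in $k$. The statements for $\kappa\in\{0,1\}$ therefore follow from those for $0<\kappa<1$, which we now assume.

*Comparison of two parameters.* For $\vartheta,\vartheta'$ with $q,q'\in[k,Q]$, put

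$$A_0=\frac{\sigma'^2\phi(\alpha')-\sigma^2\phi(\alpha)}{\sigma^2v(\alpha)\varepsilon},\qquad A_1=\frac{\sigma'^2v(\alpha')}{\sigma^2v(\alpha)}-1,\qquad D=|A_0|+|A_1|+\Big|\frac{q'}q-1\Big| .$$

The function $v/\phi=\sqrt{\alpha^2-c_n}/(\alpha+c_n)$ has positive derivative. So $(\sigma^2\phi,\sigma^2v)$ are bi-Lipschitz coordinates near $\Theta_2$. By the form of $\Lambda_\vartheta$, for complex $|x|,|x'|\le6$,

$$\frac{\Lambda_{\vartheta'}(x')-\Lambda_\vartheta(x)}{\sigma^2v(\alpha)\varepsilon}=A_0+(1+A_1)\sqrt{q'/q}\;x'-x+O(\varepsilon D+\varepsilon|x'-x|).\tag{12}$$

If $D=O(1/q)$, it follows that

$$\Lambda_\vartheta^{-1}\Lambda_{\vartheta'}(x)=\sqrt{q'/q}\;x+A_0+A_1x+o(1/q)\tag{13}$$

uniformly on $|x|\le5$, and hence in $C^3[-4,4]$. In $\Theta_0$ we have $A_0=A_1=0$. In $\Theta_1$ we have $|\alpha'-\alpha|+|A_1|\le C\varepsilon|A_0|$, because $\phi'\ge c'$.

*Lower bound in (i).* Take $P=p_0+p_1x$ and $\psi$ from Lemma 2(a). Fix an integer $H$ and put $q=Q-H$. Let $\vartheta_0=(q,\alpha,\sigma^2)$, with $(\alpha,\sigma^2)$ in the relative interior of $\Theta_d$. For $1\le h\le H$, choose an admissible $\vartheta_h$ with $q+h$ spikes such that, relative to $\vartheta_0$,

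$$A_0=-hp_0/q,\qquad A_1=-hp_1/q+o(1/q).$$

This is possible because $p_l=0$ for $l\ge d$.

By Proposition 1, (13), Theorem 2 and Lemma 1(c), under $\vartheta_h$ we have

$$(\lambda_i)_{i\le k}\approx\big(\Lambda_{\vartheta_0}(x_i+h\psi(x_i)/q)\big)_{i\le k},\qquad x\sim\mathbb G_q .$$

Revealing all $q$ displaced points can only lower the risk. By Lemma 1(b), their densities $L_0,\dots,L_H$ are uniformly integrable. They converge jointly to the likelihood ratios of the experiment in which one observes $h+X$, with $X\sim\mathcal N(0,1/\mathcal J(\psi))$.

Under the uniform prior on $h$, the probability of an error at most $j$ is bounded by

$$\frac1{H+1}\,\mathbb E\max_{\hat h}\sum_{0\le h\le H,\ |h-\hat h|\le j}L_h+o(1).$$

This converges to the corresponding quantity in the Gaussian experiment. There, for an observation in $[0,H]$, the sum of densities is at most the sum over the $2j+1$ nearest integers. These observations contribute at most $H\,\mathbb P(|X|\le j+\frac12)$ to the integral. The others contribute at most $\sum_h\mathbb P(h+X\notin[0,H])$, which is bounded in $H$. Letting $H\to\infty$ and then $\mathcal J(\psi)\to I_d$ proves the lower bound.

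*Upper bound in (i), case $q<k$.* By Proposition 5(a), Step 1 of Section 3 returns $q$ w.h.p.

*Upper bound in (i), case $q\ge k$.* W.h.p. the procedure goes on to Step 2. By Proposition 1, we may assume that $\lambda_i=\Lambda_\vartheta(x_i)$.

We first show that $D=O_{\mathbb P}(1/q)$ for the pair $(\vartheta,\tilde\vartheta)$. Let $F_l$ be the primitive, vanishing at $-2$, of $e_l(\frac qk\mu([x,\infty)))\Lambda_\vartheta'(x)/\varepsilon$. These functions are bounded in every $C^N$ norm. Taylor's formula and (7) give, w.h.p. and uniformly in $l$,

$$\varepsilon^{-1}\sum_ie_l(i/k)\{\Lambda_\vartheta(x_i)-\Lambda_\vartheta(\gamma(i/q))\}=M(F_l)+O(1).$$

So the criterion of Step 2 is $O_{\mathbb P}(\varepsilon/q)$ at $\vartheta$, and therefore also at $\tilde\vartheta$. By (12),

$$\Big\|\big(A_0+(1+A_1)\sqrt{\tilde q/q}\,\gamma(i/\tilde q)-\gamma(i/q)\big)_i\Big\|_*\le O_{\mathbb P}(1/q)+C\varepsilon D.\tag{14}$$

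Consider the functions $s\mapsto a_0+a_1\gamma(\rho s)$ on $[\frac14,\frac34]$, with $a_1>0$ and $\kappa/2\le\rho\le1$. The function $\gamma$ is analytic on $(0,1)$ and bounded, and $\gamma'$ is unbounded at $1$. By analytic continuation, each such function determines $\rho$, and then $a_0$ and $a_1$. For the same reason, $1$, $\gamma(\rho s)$ and $s\gamma'(\rho s)$ are linearly independent.

The parametrization is thus an injective immersion, affine in $a_0$. For $a_1$ in a compact subset of $(0,\infty)$, compactness shows that it has a Lipschitz inverse for the norm $\sum_l2^{-l}|\int e_lu|$. Replacing integrals by Riemann sums costs $O(D/k)$. So the left side of (14) is at least $c'D$, and $D=O_{\mathbb P}(1/q)$.

Now apply (13) with base point $\tilde\vartheta$ and $\vartheta'=\vartheta$. Put $h=q-\tilde q=O_{\mathbb P}(1)$. Since $f$ is supported to the right of $\gamma(\kappa)$ and $k/q\ge\kappa-o(1)$, w.h.p. the sum in (5) can be extended to all $i\le q$. Taylor's formula gives

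$$\check q-\tilde q=M(f)-\mathfrak m(f)+h\int\big(f+\tfrac12xf'\big)\,d\mu+\tilde q\int(A_0+A_1x)f'\,d\mu+o_{\mathbb P}(1).$$

With $x=2\cos\theta$, we have $\mu([x,2])=(\theta-\sin\theta\cos\theta)/\pi$ and $d\mu=\pi^{-1}\sin\theta\,dx$. Integration by parts shows that the coefficient of $h$ is $\int f'\psi_*\,d\mu=1$. The next term is $o_{\mathbb P}(1)$, by (4) and the bounds on $A_0,A_1$ stated after (13). Hence

$$\check q-q=M(f)-\mathfrak m(f)+o_{\mathbb P}(1)\Rightarrow\mathcal N(0,\mathcal V(f)).$$

Rounding $\check q$ and letting $\mathcal V(f)\to1/I_d$ proves the upper bound.

*Part (ii), case $d\le1$.* In the lower bound, the strengths in the $\vartheta_h$ differ by $O(\varepsilon/q)$. By Proposition 1, the trace adds an independent observation with law $\mathcal N(h\alpha+o(1),2c)$. The information in the limit experiment becomes $\mathcal J(\psi)+\alpha^2/(2c)$. For $d=1$, we let $\alpha\downarrow\alpha_-$.

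In the upper bound, $q(\tilde\alpha-\alpha)=o_{\mathbb P}(1)$. Therefore

$$(\operatorname{tr}\mathsf S_n/\sigma^2-p)/\tilde\alpha=q+\sqrt{2c}\,G/\alpha+o_{\mathbb P}(1).$$

Average this estimate and $\check q$, with weights proportional to $\alpha_-^2/(2c)$ and $1/\mathcal V(f)$. The error is asymptotically centered normal, with variance at most $\{1/\mathcal V(f)+\alpha_-^2/(2c)\}^{-1}$.

*Part (ii), case $d=2$.* For the lower bound, start from the hypotheses $\vartheta_h$ used for $d=1$, with an interior value of $\sigma^2$. Multiply $\sigma^2$ by a factor $1+O(1/n)$ so that the mean of the trace no longer depends on $h$. This changes $A_0$ and $A_1$ by $O(1/(n\varepsilon))=o(1/q)$. The trace now carries no information in the limit, and the bound with $I_1$ follows.

For the upper bound, the estimate of Step 2 satisfies $\tilde q\tilde\alpha-q\alpha=O_{\mathbb P}(1)$. Hence

$$\hat\sigma^2=\operatorname{tr}\mathsf S_n/(p+\tilde q\tilde\alpha)=\sigma^2+O_{\mathbb P}(1/n).$$

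Replace $\tilde\sigma^2$ by $\hat\sigma^2$, and adjust $\tilde\alpha$ so that $\tilde\sigma^2\phi(\tilde\alpha)$ is unchanged. Then $A_0=O_{\mathbb P}(1/q)$ and $A_1=o_{\mathbb P}(1/q)$. Step 3, with the function $f$ for $d=1$, has limiting variance arbitrarily close to $1/I_1$.

*Conclusion.* The upper and lower bounds agree in every case. The limits are positive for $\kappa<1$ and tend to zero as $\kappa\to1$, which proves the last assertion. ∎
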